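\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,mathptmx}
\let\hat\widehat

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\MISE}{\mathsf{MISE}}

\title{A Short Proof of the Risk Bound for Persistence Intensity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The persistence intensity function is the density of the mean of a
weighted random persistence diagram.
Chen, Wang, Rinaldo and Wasserman (2015) state that its kernel estimator,
with $N$ diagrams and bandwidth $\tau$, has mean integrated square error
$O(\tau^4)+O(1/(N\tau^2))$.
We derive this rate, with explicit constants, from Plancherel's identity
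and two elementary bounds on the kernel.
The proof uses no asymptotic expansions.
The printed statement leaves out two moment conditions, one on the kernel
and one on the diagram, and it is false without them.
We prove it under the weakest possible form of each.
\end{abstract}

\section{Introduction}

Topological data analysis describes a data set through features such as
connected components, loops and voids.
Persistent homology records the levels at which these features appear and
disappear in the level sets of a summary function.
The record is a collection of points in the plane, the
\emph{persistence diagram} \cite{elz}.

When there are $N$ independent data sets, one would like to average their
diagrams.
This can be done with Fr\'echet means \cite{mileyko}, with
landscapes \cite{bubenik}, or by counting points in the cells of a grid
\cite{eik}.
Chen, Wang, Rinaldo and Wasserman \cite{cwrw} replace the cell counts by a
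kernel smoother with bandwidth $\tau$.
The average $\hat\kappa_N$ of the smoothed diagrams estimates a
population intensity $\kappa$, and their main result
\cite[Theorem 4]{cwrw} is
\begin{equation}
\MISE \equiv \E\int(\hat\kappa_N-\kappa)^2
= O(\tau^4)+O\left(\frac{1}{N\tau^2}\right)
\qquad (N\to\infty,\ \tau\to0),
\label{eq::rate}
\end{equation}
which leads to a bandwidth of order $N^{-1/6}$.

One approach to such rates is to expand the bias and the variance at each
point.
The proof in \cite{cwrw} reaches the bias expansion through three lemmas.
It asserts the variance expansion without proof, and integrates both
remainders over the plane without a dominating function.
Van Lieshout \cite{lieshout} proves pointwise expansions in full for
replicated point processes, assuming a bounded pair correlation function,
H\"older second derivatives and a Beta kernel.

A second approach draws on the general theory of density estimation and
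empirical processes.
Chazal and Divol \cite{chazal} show that expected diagrams often have
densities, and study their kernel estimators and cross-validation.
Sup-norm rates on a bounded window are given by Wu, Kim and Rinaldo
\cite{wu} and, with covariates, by Pegoraro and Beraha \cite{pegoraro}.
Han, Kim and Kim \cite{han} treat two-sample testing over Sobolev classes.
These results rest on hypotheses that \cite{cwrw} does not make.

Here we compute the error at each frequency.
The Fourier transform of $\hat\kappa_N$ is a fixed multiple of a sample
mean, so the error is known exactly, and \eqref{eq::rate} follows by
bounding the multiplier.
There are no remainders to integrate and no pair correlation function is
needed.
For ordinary density estimation this method is due to Watson and
Leadbetter \cite{watson}; see also \cite[Section 1.3]{tsybakov} and
\cite{hjort}.
Theirs is the closest earlier argument, and our bound for the bias is the
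standard one from that literature.
What we add is the treatment of a random number of dependent, weighted
points by comparison with the Laplace kernel, and the exact conditions
under which \eqref{eq::rate} is true.

\section{The Persistence Intensity Function}

Write $z=(x,y)$ for a point of $\R^2$.
Let $\cD$ be a random diagram with finitely many points $z_j=(b_j,d_j)$
and lifetimes $w_j=d_j-b_j\ge0$.
Its weighted measure and mean measure are
$$
\Phi=\sum_j w_j\delta_{z_j},\qquad R(U)=\E\,\Phi(U).
$$
As in \cite{cwrw}, the \emph{persistence intensity function} is defined at
every $z$ by
\begin{equation}
\kappa(z)=\lim_{\epsilon\to0}\rho_\epsilon(z),\qquad
\rho_\epsilon(z)=\frac{R(B(z,\epsilon))}{\pi\epsilon^2},
\label{eq::int}
\end{equation}
where $B(z,\epsilon)$ is the disc with center $z$ and radius $\epsilon$.
The next fact is classical \cite[Chapter 7]{rudin}; we include a direct
proof.

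\begin{lemma}
If the limit \eqref{eq::int} exists and is finite at every point, then
$R(dz)=\kappa(z)\,dz$.
\label{lem::density}
\end{lemma}

{\bf Remark:}
In \cite{cwrw} one draws a distribution $P$ from a law $\Pi$, and then a
data set from $P$.
Our $\E$ averages over both stages.
That paper also describes the target as $\E_\Pi\,\kappa_P$, where the
real-valued function $\kappa_P$ is the intensity given $P$.
By Lemma~\ref{lem::density} for each $P$ and Tonelli's theorem, this too
is a density of $R$.
We use nothing else about the definition of $\kappa$, so either one may be
taken.

\medskip
Given independent copies $\Phi_1,\ldots,\Phi_N$ of $\Phi$ and a kernel $K$
on $\R$, the estimator is
$$
\hat\kappa_N=\frac1N\sum_{m=1}^N G_\tau*\Phi_m,\qquad
G_\tau(x,y)=\frac1{\tau^2}K\left(\frac x\tau\right)K\left(\frac y\tau\right).
$$

\section{Statistical Analysis}

We keep the assumptions of \cite{cwrw}.
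Here $\nabla^2$ is the Laplacian, and finiteness of an integral is
understood as Lebesgue integrability.

\begin{enumerate}
\item[(A1)] $\kappa$ is bounded, with bounded continuous derivatives of
first and second order.
\item[(A2)] $\kappa$ and $\nabla^2\kappa$ are integrable.
\item[(K)] $K$ is even, bounded and $C^2$, both $K$ and $K''$ are
integrable, and $\int K=1$.
\end{enumerate}

The kernel may take negative values.
Let $k(t)=\int e^{itx}K(x)\,dx$, which is real, and put
$$
A=\sup_t\,(1+t^2)k(t)^2,\qquad
\beta=\sup_{t\ne0}\frac{|1-k(t)|}{t^2},\qquad
M=\E\sum_{j,l}w_jw_l\,e^{-|z_j-z_l|_1},
$$
where $|z|_1=|x|+|y|$ and the sum includes $j=l$.
Since $|k(t)|\le\|K\|_1$ and $t^2|k(t)|\le\|K''\|_1$, we have
$1\le A<\infty$.
Also
$\|\nabla^2\kappa\|_2^2\le\|\nabla^2\kappa\|_\infty\|\nabla^2\kappa\|_1<\infty$.
The other two constants are at most the usual second moments:
$$
\beta\le\frac12\int x^2|K(x)|\,dx,\qquad
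M\le\E\Big(\sum_j w_j\Big)^2 .
$$

\begin{theorem}
Assume (A1--2) and (K), and let $\beta$ and $M$ be finite.
Then for all $N\ge1$ and $0<\tau\le1$,
$$
\MISE\le A\beta^2\|\nabla^2\kappa\|_2^2\;\tau^4+\frac{A^2M}{4N\tau^2}.
$$
Thus \eqref{eq::rate} holds.
The two terms balance for $\tau$ of order $N^{-1/6}$, where
$\MISE=O(N^{-2/3})$.
\label{thm::MISE}
\end{theorem}

Finiteness of $\beta$ and $M$ is not listed in \cite{cwrw}, although the
proof there takes the corresponding constants to be finite.
The next result, which is not used in proving Theorem~\ref{thm::MISE},
shows that these conditions cost no generality.

\begin{proposition}
Assume (A1--2) and (K).
\begin{enumerate}
\item[(a)] If $M=\infty$, then $\MISE=\infty$ for every $N$ and $\tau$.
\item[(b)] If $\beta=\infty$, then \eqref{eq::rate} fails for some random
diagram that has one point and satisfies (A1--2) and $M<\infty$.
\item[(c)] Let $K\ge0$ and $\kappa\not\equiv0$.
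Then \eqref{eq::rate} holds if and only if $\beta$ and $M$ are finite.
In that case $\MISE\ge c\,(\tau^4+1/(N\tau^2))$ for some $c>0$ and all
$N\ge1$, $0<\tau\le1$.
\end{enumerate}
\label{prop::sharp}
\end{proposition}

So Theorem~\ref{thm::MISE} covers every diagram allowed by (A1--2) whose
risk is finite, and every kernel allowed by (K) for which the rate holds
on that class of diagrams.
By (c), for nonnegative kernels $N^{-1/6}$ is the order of the best
bandwidth in $(0,1]$ for the risk itself, as well as for its upper bound.

\section{Applications of the Risk Bound}

\subsection{Common Kernels and Diagrams}

For the standard Gaussian kernel, $k(t)=e^{-t^2/2}$, so $A=1$,
$\beta=1/2$ and
$$
\MISE\le\frac14\left(\|\nabla^2\kappa\|_2^2\,\tau^4+\frac{M}{N\tau^2}\right).
$$
The constant $M$ is finite whenever the total persistence $\sum_jw_j$ has
finite variance, however the points depend on each other.
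The proof of the theorem uses only that $w_j\ge0$, so it applies unchanged
to other nonnegative weights.

\subsection{Counterexamples to the Printed Statement}
\label{sec::examples}

Fix a Morse function $f_0$ on $\R$ that tends to $-\infty$ at both ends
and has three critical points: maxima of heights $1$ and $2$, and a
minimum of height $0$ between them.
The conventions of \cite{cwrw} use upper level sets, exchange the two
coordinates and discard the feature that never dies.
For $b<d$, the diagram of $b+(d-b)f_0$ is then the single point $(b,d)$.
If we draw $(b,d)$ from a continuous density $p$ that vanishes below the
diagonal, then
$$
\kappa(x,y)=(y-x)\,p(x,y),\qquad M=\E(d-b)^2 .
$$

Take $p(x,y)=a(x)q(y-x)$, where $a$ and $q$ are smooth densities, $a$ has
compact support, $q(s)=0$ for $s\le1$, and $q(s)$ is a positive multiple
of $s^{-3}$ for $s\ge2$.
Then (A1--2) hold and $M=\infty$, so the risk is infinite even with a
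Gaussian kernel.
Next, the Cauchy kernel satisfies (K) and has $k(t)=e^{-|t|}$.
Here $\beta=\infty$, so \eqref{eq::rate} fails for every
$\kappa\not\equiv0$ satisfying (A1--2).

One-point diagrams also show that the variance expansion in \cite{cwrw}
needs correction.
For smooth, compactly supported $p$, a change of variables gives
$N\tau^2\,\Var\,\hat\kappa_N(x,y)\to\|K\|_2^4\,(y-x)\,\kappa(x,y)$,
which is not a constant multiple of $\kappa$.

\section{Conclusion}

The risk bound for the persistence intensity estimator comes down to the
mean square error of a sample mean, applied at each frequency.
The behavior of the kernel's transform near zero gives the term $\tau^4$,
and its decay gives the term $1/(N\tau^2)$.
The resulting inequality holds for every sample size, and neither of its
two moment conditions can be relaxed.

\appendix
\section{Proofs}

We write $\cF u(\xi)=\int e^{i\xi\cdot z}u(z)\,dz$.
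We use Plancherel's identity $\|u\|_2^2=(2\pi)^{-2}\|\cF u\|_2^2$ on
$\R^2$; the rule $\cF(\nabla^2u)=-|\xi|^2\cF u$, valid in any dimension
when $u$ and $\nabla^2u$ are integrable; and the integral
\begin{equation}
\frac1{2\pi}\int\frac{e^{itx}}{1+\tau^2t^2}\,dt=\frac{e^{-|x|/\tau}}{2\tau}.
\label{eq::laplace}
\end{equation}

\begin{proof}[Proof for Lemma~\ref{lem::density}]
Since $\kappa$ is finite, $R$ is locally finite.
Cut a half-open square $S$ into equal half-open squares $Q$, and call
their side $\epsilon/2$.
For $z\in Q$ we have $Q\subset B(z,\epsilon)$, so
$\int_Q dR/\rho_\epsilon\le\pi\epsilon^2=4\pi|Q|$.
Summing over $Q$ and letting $\epsilon\to0$, Fatou's lemma gives
$\int_S dR/\kappa\le4\pi|S|$, with $1/0=\infty$.
Hence the measure $dR/\kappa$ vanishes on Lebesgue null sets.
So does $R$, because $1/\kappa>0$ everywhere.
Thus $R$ has a density, which equals $\kappa$ almost everywhere by
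Lebesgue's differentiation theorem.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm::MISE}]
Put
$$
Z(\xi)=\sum_jw_je^{i\xi\cdot z_j},\qquad
\phi=\cF\kappa,\qquad
g(\xi)=k(\tau\xi_1)k(\tau\xi_2).
$$
By Lemma~\ref{lem::density}, $\E Z(\xi)=\int e^{i\xi\cdot z}R(dz)=\phi(\xi)$.
The transform $\cF\hat\kappa_N$ is $g$ times the average of $N$
independent copies of $Z$.
Both $\hat\kappa_N$ and $\kappa$ are bounded and integrable, so
Plancherel's identity and Tonelli's theorem give
\begin{equation}
\MISE=\frac1{(2\pi)^2}\int(1-g)^2|\phi|^2\,d\xi
+\frac1{(2\pi)^2N}\int g^2\,\big(\E|Z|^2-|\phi|^2\big)\,d\xi .
\label{eq::exact}
\end{equation}
From $1-k(s)k(t)=(1-k(s))+k(s)(1-k(t))$ and the definitions of $A$ and
$\beta$,
$$
(1-g)^2\le A\beta^2\tau^4|\xi|^4,\qquad
g^2\le\frac{A^2}{(1+\tau^2\xi_1^2)(1+\tau^2\xi_2^2)} .
$$
As $|\xi|^2\phi=-\cF(\nabla^2\kappa)$, the first term of \eqref{eq::exact}
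is at most $A\beta^2\tau^4\|\nabla^2\kappa\|_2^2$.
In the second term, drop $-|\phi|^2$, write
$|Z|^2=\sum_{j,l}w_jw_le^{i\xi\cdot(z_j-z_l)}$, and apply
\eqref{eq::laplace} in each coordinate before taking the expectation.
Since $\tau\le1$, that term is at most
\[
\frac{A^2}{4N\tau^2}\,\E\sum_{j,l}w_jw_l\,e^{-|z_j-z_l|_1/\tau}
\le\frac{A^2M}{4N\tau^2}. \qedhere
\]
\end{proof}

The proof of the risk bound is now complete.
What remains concerns only the sharpness of its hypotheses.
The window in (a) is Wiener's device for positive definite functions (see
\cite{efimov}), and (b) is a standard use of uniform boundedness.

\begin{proof}[Proof for Proposition~\ref{prop::sharp}]
Identity \eqref{eq::exact} holds in $[0,\infty]$, with $0\cdot\infty=0$,
for all $\tau>0$ and whatever $\beta$ and $M$ are.
Indeed, by Fubini's theorem a finite sum of independent variables is
square integrable only if each of them is.
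Call its first term $I(\tau)=\|G_\tau*\kappa-\kappa\|_2^2$.
Taking $N\ge\tau^{-6}$, we see that \eqref{eq::rate} implies
$I(\tau)=O(\tau^4)$.

\smallskip
(a) Suppose that $\MISE<\infty$ for some $N$ and $\tau$.
Choose $\delta>0$ with $g\ge1/2$ on $[-\delta,\delta]^2$.
Since $\phi$ is bounded, \eqref{eq::exact} shows that $\E|Z|^2$ is
integrable on this square.
For $\psi(t)=(1-|t|/\delta)_+^2$, two integrations by parts give
$$
\int e^{itx}\psi(t)\,dt=4\delta\,\frac{\delta x-\sin\delta x}{(\delta x)^3},
$$
with value $2\delta/3$ at $x=0$.
This function is continuous, positive and of order $x^{-2}$ at infinity,
so it is at least $ce^{-|x|}$ for some $c>0$.
Expanding $|Z|^2$ as before,
$$
c^2M\le\int\psi(\xi_1)\psi(\xi_2)\,\E|Z(\xi)|^2\,d\xi<\infty .
$$

(b) Suppose that \eqref{eq::rate} holds for every one-point diagram of
Section~\ref{sec::examples} whose density $p$ is $C^2$ with compact
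support in $\{y>x\}$.
These diagrams satisfy (A1--2) and $M<\infty$.
Fix a closed disc in $\{y>x\}$, and let $X$ be the Banach space of complex
$C^2$ functions on $\R^2$ that vanish outside it.
Every $u\in X$ is a linear combination of intensities of such diagrams:
for real $u$, write $u=(u+\chi)-\chi$ with a smooth bump $\chi\ge|u|$
supported in $\{y>x\}$.
Hence $\sup_{0<\tau\le1}\tau^{-2}\|G_\tau*u-u\|_2<\infty$ for each
$u\in X$, and the Banach--Steinhaus theorem gives a constant $C$ with
$$
\|G_\tau*u-u\|_2\le C\tau^2\|u\|_{C^2}\qquad(u\in X,\ 0<\tau\le1).
$$
Fix a nonzero $h\in X$.
For $t\ne0$, take $u(x,y)=h(x,y)e^{-itx/\tau}$.
Once $\tau\le|t|$, the right side is at most $C't^2$, with $C'$
independent of $t$ and $\tau$.
The square of the left side is
$$
\frac1{(2\pi)^2}\int\big(1-k(t+\tau\eta_1)k(\tau\eta_2)\big)^2
|\cF h(\eta)|^2\,d\eta,
$$
which tends to $(1-k(t))^2\|h\|_2^2$ as $\tau\to0$ by dominated
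convergence.
Thus $\beta\le C'/\|h\|_2<\infty$.

\smallskip
(c) Let $\sigma^2=\int x^2K(x)\,dx\in(0,\infty]$.
Then $0\le1-k(t)=\int(1-\cos tx)K(x)\,dx\le\sigma^2t^2/2$.
Together with Fatou's lemma, this shows that
$(1-k(t))/t^2\to\sigma^2/2=\beta$ as $t\to0$.
So $(1-g(\xi))/\tau^2\to\beta|\xi|^2$ for $\xi\ne0$, and by Fatou's lemma
again
$$
\liminf_{\tau\to0}\tau^{-4}I(\tau)\ge\beta^2\|\nabla^2\kappa\|_2^2 .
$$
The norm is positive because $\phi$ is continuous and $\phi(0)>0$.
Hence \eqref{eq::rate} forces $\beta<\infty$, and it forces $M<\infty$ by
(a).
The converse is Theorem~\ref{thm::MISE}.

For the lower bound, $I$ is continuous on $(0,1]$, and it is positive
because $g<1$ away from the origin.
By the last display, $I(\tau)\ge c_1\tau^4$ on $(0,1]$ for some $c_1>0$.
Since $K\ge0$, we may discard the cross terms in $\|G_\tau*\Phi\|_2^2$.
The second term of \eqref{eq::exact} is therefore
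$$
\frac{\E\|G_\tau*\Phi\|_2^2-\|G_\tau*\kappa\|_2^2}{N}
\ge\frac1N\left(\frac{\|K\|_2^4}{\tau^2}\,\E\sum_jw_j^2-\|\kappa\|_2^2\right).
$$
This is at least $c_2/(N\tau^2)$ for $\tau\le\tau_0$, with suitable
$c_2,\tau_0>0$.
For $\tau_0\le\tau\le1$ we already have
$I(\tau)\ge c_1\tau_0^6/(N\tau^2)$.
\end{proof}

\end{document}
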